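# Perturbed optimization problems in $\ell_p$ that are solvable at every point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z$ be a bounded closed convex subset of $\ell_p$, $1<p<\infty$, with nonempty interior. For each bounded continuous $J:Z\to\mathbb R$, the problem $\sup_{z\in Z}\{J(z)+\|x-z\|\}$ is known to have a solution for all $x$ outside a $\sigma$-porous set. We ask whether a typical $J$ has any exceptional points at all. For a generic bounded *uniformly continuous* $J$ there are none: at every $x$, every maximizing sequence has a convergent subsequence. For a generic bounded *continuous* $J$, the points without a solution are dense. The uniformly continuous functions that have exceptional points form a meagre set which is not $\sigma$-porous. The same results hold for the corresponding minimization problem. We also prove that a generic bounded closed subset of $\ell_p$ contains a nearest and a farthest point from every point of the space.

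*Keywords:* Perturbed optimization problem; Baire category; $\sigma$-Porous set; Proximinal set; Farthest point

## 1. Introduction

Let $Z$ be a nonempty bounded closed set in a real Banach space $X$, and let $J:Z\to\mathbb R$ be bounded and continuous. Each $x\in X$ gives rise to the problems

$$\sup_{z\in Z}\{J(z)+\|x-z\|\}\qquad\text{and}\qquad\inf_{z\in Z}\{J(z)+\|x-z\|\},$$

called $(x,J)$-sup and $(x,J)$-inf. To treat them together, fix a sign $\kappa\in\{1,-1\}$ and consider

$$\Phi_J(x)=\sup_{z\in Z}\{J(z)+\kappa\|x-z\|\}.\tag{1.1}$$

This is $(x,J)$-sup for $\kappa=1$, and is equivalent to $(x,-J)$-inf for $\kappa=-1$. When $J=0$, these are the farthest and nearest point problems.

Let $F_J(x)$ be the set of points at which (1.1) is attained. Write $\mathcal V(Z,J)$ for the set of $x$ with $F_J(x)\ne\emptyset$, and $\mathcal W(Z,J)$ for the set of $x$ at which every maximizing sequence has a convergent subsequence. Then $\mathcal W(Z,J)\subseteq\mathcal V(Z,J)$.

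The existence theory for farthest points goes back to Edelstein [10], Asplund [1] and Lau [14], and the perturbed problem to Baranger [2]. For $\kappa=1$, Peng and Li [15] proved that $\mathcal W(Z,J)$ is residual if $X$ is Kadec and $Z$ is relatively weakly compact. Building on De Blasi, Myjak and Papini [5], they also proved that $X\setminus\mathcal V(Z,J)$ is $\sigma$-porous if $X$ is uniformly convex. Powers of the norm are treated in [16]. These theorems bound the exceptional set for all data $(Z,J)$, and so leave the following question open.

*For a typical perturbation $J$, are there any exceptional points?*

For one fixed problem, a generic perturbation produces a solution [7], and the remaining perturbations form a $\sigma$-porous set [9]. Our question asks for one perturbation that serves an infinite-dimensional space of problems. The closest positive results we know concern compact families. Topalova and Zlateva [19] treat a convergent sequence of functions. Reich and Zaslavski [17] show that, outside a $\sigma$-porous family, bounded closed convex sets have nearest points from every point of a prescribed compact set. The parametric principles of [8,13] assume convexity and let the perturbation depend on the parameter. Results on typical sets, such as [6], describe dense sets of points $x$.

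There is also a known obstruction. Fonf and Lindenstrauss [12, Proposition 2.1] proved that a countable set in $\ell_2$ lying within bounded distance of every point cannot be proximinal; compare Corson's covering theorem [4].

We answer the question in $\ell_p$, $1<p<\infty$, and hence in separable Hilbert space. Let $C_b(Z)$ and $UC_b(Z)$ be the Banach spaces of bounded continuous and bounded uniformly continuous functions on $Z$, with the norm $\|\cdot\|_\infty$. For a bounded closed convex set $Z\subseteq\ell_p$ with nonempty interior, we show the following.

- A generic $J\in UC_b(Z)$ satisfies $\mathcal W(Z,J)=X$ (Theorem 2.1).
- For a generic $J\in C_b(Z)$, the set $X\setminus\mathcal V(Z,J)$ is dense (Theorem 3.1).
- The meagre set of $J\in UC_b(Z)$ with $\mathcal V(Z,J)\ne X$ is not $\sigma$-porous in the sense of [5,15] (Theorem 3.2).

The theorems are stated for larger classes of sets $Z$. The construction behind the first also shows that a generic bounded closed subset of $\ell_p$ has nearest and farthest points from every $x$ (Theorem 2.2).

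We finish with notation. From now on $X=\ell_p$ with $1<p<\infty$, unless stated otherwise, and all theorems hold for either sign $\kappa$. The closed ball with center $x$ and radius $r$ is $\mathbf B(x,r)$, and $\mathbf B=\mathbf B(0,1)$. The unit vector basis is $\{e_k\}$. For $N\ge0$, let $\Pi_N$ be the projection onto the first $N$ coordinates, and let $Q_N=I-\Pi_N$. Finally, $\mathcal B(X)$ is the complete metric space of nonempty bounded closed subsets of $X$, with the Hausdorff distance.

## 2. Existence

The sets considered in this section have an interior that is uniformly dense in the following sense.

**Definition 2.1.** A set $Z$ is *uniformly solid* if for every $\eta>0$ there is $s>0$ such that each point of $Z$ lies within $\eta$ of some $a$ with $\mathbf B(a,s)\subseteq Z$.

Bounded convex sets with nonempty interior are uniformly solid. So is the closure of $A+r\mathbf B$, for any nonempty $A$ and $r>0$. Here are the two existence theorems.

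**Theorem 2.1.** *Let $X=\ell_p$, $1<p<\infty$, and let $Z\in\mathcal B(X)$ be uniformly solid. Then the set of $J\in UC_b(Z)$ with $\mathcal W(Z,J)=X$ contains a dense $G_\delta$-subset of $UC_b(Z)$.*

**Theorem 2.2.** *Let $X=\ell_p$, $1<p<\infty$. Then the set of $Z\in\mathcal B(X)$ with $\mathcal W(Z,0)=X$ contains a dense $G_\delta$-subset of $\mathcal B(X)$.*

**Remark 2.1.** If $\mathcal W(Z,J)=X$, then $F_J(x)$ is nonempty and compact for every $x$. Intersecting the residual sets for the two signs, we see that a generic $Z$ has nonempty compact sets of nearest and of farthest points from every $x$. In particular, it is proximinal.

The proofs replace points by small pieces of spheres of finite codimension. Such a piece reacts to first order to the tail of $x$. For fixed $\rho\in(0,1]$, put

$$d(x,a)=(\|x-a\|^p+\rho^p)^{1/p}$$

and

$$C_N(a)=\{z\in\mathbf B(a,3\rho):\ \Pi_Nz=\Pi_Na,\ \|Q_Nz\|^p=\|Q_Na\|^p+\rho^p\}.$$

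The function $d(\cdot,a)$ is $1$-Lipschitz, and $0\le d(x,a)-\|x-a\|\le\rho$.

**Lemma 2.1.** *Let $M\ge1$. There is $c=c(p,M,\rho)>0$ such that, for all $N\ge0$ and $a,x\in M\mathbf B$, the set $C_N(a)$ is nonempty,*

$$\bigl|\|x-z\|-d(x,a)\bigr|\le2\|Q_Nx\|\quad\text{for each }z\in C_N(a),\tag{2.1}$$

*and*

$$\sup_{z\in C_N(a)}\kappa\|x-z\|\ge\kappa\,d(x,a)+c\|Q_Nx\|.\tag{2.2}$$

**Proof.** For $z\in C_N(a)$ we have $\|\Pi_Nx-z\|=d(\Pi_Nx,a)$, which gives (2.1).

Choose $r\in(0,\rho]$ with $p(M+1)^{p-1}r\le\rho^p$. Write $Q_Nx=\tau e$, where $\tau\ge0$ and $e$ is a unit vector of $Q_NX$. Put $b=Q_Na$ and $w=-\kappa re$. By the choice of $r$, there is $\lambda\in[0,2\rho]$ with

$$\lambda^p=\rho^p+\|b\|^p-\|b+w\|^p.$$

For $k>N$, obtain $z_k$ from $a+w$ by replacing its $k$th coordinate $u$ with a number of the same sign and of modulus $(|u|^p+\lambda^p)^{1/p}$. Then $\|z_k-a\|\le r+\lambda\le3\rho$ and $z_k\in C_N(a)$. Moreover,

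$$\lim_k\|x-z_k\|^p=\|x-a-w\|^p+\lambda^p=d(x,a)^p+\beta,$$

where, in terms of the convex function $g(t)=\|te-b\|^p$,

$$\beta=g(\tau+\kappa r)-g(\tau)-g(\kappa r)+g(0)=\int_0^\tau\bigl(g'(t+\kappa r)-g'(t)\bigr)\,dt.$$

The function $\|\cdot\|^p$ is uniformly convex on bounded subsets of $\ell_p$ (see, e.g., [20]). Thus there is $c_1=c_1(p,M,r)>0$ such that

$$\|u\|^p+\|v\|^p-2\|(u+v)/2\|^p\ge c_1$$

whenever $\|u\|,\|v\|\le2M+1$ and $\|u-v\|=r$. For $-1\le t\le M$, convexity gives

$$g'(t+r)-g'(t)\ge\frac2r\bigl(g(t+r)-2g(t+r/2)+g(t)\bigr)\ge\frac{2c_1}r.$$

Hence $\kappa\beta\ge2c_1\tau/r$. Both $d(x,a)^p$ and $d(x,a)^p+\beta$ lie in $[0,(2M+3)^p]$, where $s\mapsto s^{1/p}$ has slope at least $(2M+3)^{1-p}/p$. So (2.2) holds with $c=2c_1(2M+3)^{1-p}/(pr)$. □

The next lemma is the main step. Its point is that a single $\delta$ works on a set $D$ which need not be compact.

**Lemma 2.2.** *Let $A,D\subseteq X$ be nonempty and bounded, let $J:A\to\mathbb R$ be bounded, and let $0<\rho\le1$. There exist $T\subseteq A\times X$ and $\delta>0$ such that, with*

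$$\Psi(x)=\sup_{(a,z)\in T}\{J(a)+\kappa\|x-z\|\},$$

*the following hold.*

(i) *$\|a-z\|\le3\rho$ for all $(a,z)\in T$, and the first coordinates of the pairs in $T$ are dense in $A$.*

(ii) *$\Psi(x)\ge\sup_{a\in A}\{J(a)+\kappa\|x-a\|\}-\rho$ for each $x\in D$.*

(iii) *For each $x\in D$, the pairs $(a,z)\in T$ with $J(a)+\kappa\|x-z\|>\Psi(x)-\delta$ have only finitely many distinct first coordinates.*

**Proof.** The statement is invariant under translations. We may therefore assume that $\|x\|\ge1$ on $D$ and that $A\cup D\subseteq M\mathbf B$ for some $M\ge1$. Take $c$ from Lemma 2.1. Choose $\theta\in(0,1)$, then $m\in\mathbb N$, and then $\delta$, so that

$$\theta+(2\theta/\rho)^{p-1}\le c/4,\qquad m\theta^p\ge M^p,\qquad\delta=c\theta^m/8.\tag{2.3}$$

We shall use the following estimate. If $R$ is the projection onto a set of coordinates, $Ry=0$ and $Ru=u$, then

$$|d(y+u,a)-d(y,a)|\le\left(\frac{\|u\|+\|Ra\|}{\rho}\right)^{p-1}\|u\|.\tag{2.4}$$

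Indeed, $d(y+u,a)^p-d(y,a)^p=\|u-Ra\|^p-\|Ra\|^p$ has modulus at most $p(\|u\|+\|Ra\|)^{p-1}\|u\|$, while $s^{1/p}$ has slope at most $\rho^{1-p}/p$ for $s\ge\rho^p$.

*Construction of $T$.* Put

$$\Theta(x)=\sup_{a\in A}\{J(a)+\kappa\,d(x,a)\},$$

and fix a dense sequence in $A$. We choose integers $0=N_0<N_1<\cdots$ and finite sets $A_n\subseteq A$ inductively.

Given $N_n$, the set $\Pi_{N_n}(M\mathbf B)$ is compact, and the functions defining $\Theta$ are $1$-Lipschitz. Hence there is a finite set $A_n$, containing the first $n$ terms of the dense sequence, such that

$$\max_{b\in A_n}\{J(b)+\kappa\,d(y,b)\}>\Theta(y)-\delta\quad\text{for each }y\in\Pi_{N_n}(M\mathbf B).\tag{2.5}$$

Then choose $N_{n+1}>N_n$ with

$$\|Q_{N_{n+1}}b\|\le\theta\quad\text{for each }b\in A_n.\tag{2.6}$$

Put $N_n=0$ for $n<0$, and write $v^n=\Pi_{N_n}v$ for any vector $v$. Define

$$T_n=\{(b,z):b\in A_n,\ z\in C_{N_{n-m}}(b)\},\qquad T=\bigcup_{n\ge0}T_n.$$

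Assertion (i) is clear. We claim that

$$\Psi(x)\ge\Theta(x)+2\delta\quad\text{for each }x\in D.\tag{2.7}$$

This gives (ii) at once. It also gives (iii). Indeed, by (2.1), every $(b,z)\in T_n$ satisfies

$$J(b)+\kappa\|x-z\|\le\Theta(x)+2\|x-x^{n-m}\|,$$

and by (2.7) the right side is less than $\Psi(x)-\delta$ for all large $n$.

*Choice of a level $n$.* To prove (2.7), fix $x\in D$ and choose $a\in A$ with

$$J(a)+\kappa\,d(x,a)>\Theta(x)-\delta.\tag{2.8}$$

For $1\le j\le m+1$, let $n_j$ be the least $n\ge0$ with $\|x-x^n\|\le\theta^j$. Since $\|x\|\ge1$, we have $1\le n_1\le\dots\le n_{m+1}$.

The $m$ vectors $a^{n_{j+1}}-a^{n_j}$ are disjoint parts of $a$. By (2.3), there is $j\le m$ with

$$\|a^{n_{j+1}}-a^{n_j}\|\le\theta.\tag{2.9}$$

Fix this $j$ and put $\tau=\theta^j$, so that $\theta^m\le\tau\le\theta$.

The $m$ vectors $x^{n+1}-x^n$, for $n_j\le n<n_j+m$, are disjoint parts of $x-x^{n_j}$. Hence one of them has norm at most $\theta\tau$. For the corresponding $n$ we have $n-m<n_j\le n$, and so

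$$\|x^{n+1}-x^n\|\le\theta\tau,\qquad\|x-x^n\|\le\tau,\qquad\|x-x^{n-m}\|>\tau.\tag{2.10}$$

*The errors caused by truncating $x$.* Let $l=\max\{n,n_{j+1}\}$ and $R=\Pi_{N_l}-\Pi_{N_n}$. Then $\|x-x^l\|\le\theta\tau$, and $\|Ra\|\le\theta$ by (2.9). Applying (2.4) with $y=x^n$ and $u=x^l-x^n$ gives

$$|d(x,a)-d(x^n,a)|\le\theta\tau+(2\theta/\rho)^{p-1}\tau\le c\tau/4.\tag{2.11}$$

Next apply (2.4) with $R=Q_{N_{n+1}}$, $y=x^{n+1}$ and $u=x-x^{n+1}$. By (2.6) and (2.10),

$$|d(x,b)-d(x^n,b)|\le(2\theta/\rho)^{p-1}\tau+\theta\tau\le c\tau/4\quad\text{for each }b\in A_n.\tag{2.12}$$

*Conclusion.* Let $b\in A_n$ attain the maximum in (2.5) for $y=x^n$. Using (2.2) with (2.10), and then (2.12), (2.5), (2.11) and (2.8), we obtain

$$\begin{aligned}
\Psi(x)&\ge J(b)+\kappa\,d(x,b)+c\tau\\
&\ge J(b)+\kappa\,d(x^n,b)+3c\tau/4\\
&\ge J(a)+\kappa\,d(x^n,a)-\delta+3c\tau/4\\
&\ge\Theta(x)-2\delta+c\tau/2.
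\end{aligned}$$

Since $c\tau/2\ge c\theta^m/2=4\delta$, this proves (2.7). □

For $\delta>0$, let

$$Z_J(x,\delta)=\{z\in Z:J(z)+\kappa\|x-z\|>\Phi_J(x)-\delta\}.$$

For $k\in\mathbb N$, call $(Z,J)$ *$k$-regular* if there are $\delta>0$ and $r<1/k$ such that, for every $x\in k\mathbf B$, the set $Z_J(x,\delta)$ is covered by finitely many closed balls of radius $r$. If $(Z,J)$ is $k$-regular for every $k$, then every maximizing sequence at every $x$ is totally bounded, so $\mathcal W(Z,J)=X$. For both theorems it is therefore enough to prove that $k$-regularity is an open and dense condition.

**Proof of Theorem 2.1.** If $\|J'-J\|_\infty\le\delta/3$, then $Z_{J'}(x,\delta/3)\subseteq Z_J(x,\delta)$ for all $x$. This gives openness.

For density, fix $J\in UC_b(Z)$ and $\varepsilon>0$. Choose $\eta\in(0,\varepsilon]$ such that $|J(z)-J(z')|\le\varepsilon$ whenever $\|z-z'\|\le2\eta$. Take $s$ from Definition 2.1, and apply Lemma 2.2 with

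$$A=\{a:\mathbf B(a,s)\subseteq Z\},\qquad D=k\mathbf B,\qquad3\rho=\min\{s,\eta,1/(3k)\}.$$

All second coordinates of pairs in $T$ belong to $Z$. Every point of $Z$ is within $\eta$ of a point of $A$, so (ii) gives

$$\Psi(x)\ge\Phi_J(x)-3\varepsilon\quad\text{for each }x\in k\mathbf B.$$

Choose $L\ge2$ with $L\eta\ge2\|J\|_\infty+4\varepsilon$, and put

$$S(z)=\sup_{(a,w)\in T}\{J(a)+4\varepsilon-L\|z-w\|\},\qquad J'=\max\{J,S\}.$$

As $S$ is Lipschitz, $J'\in UC_b(Z)$. A term in the supremum is at most $J(z)+5\varepsilon$ if $\|z-w\|\le\eta$, and at most $J(z)$ otherwise. Thus $\|J'-J\|_\infty\le5\varepsilon$. For $x\in k\mathbf B$ we also have

$$\Phi_{J'}(x)\ge\Psi(x)+4\varepsilon\ge\Phi_J(x)+\varepsilon.\tag{2.13}$$

Let $\delta'=\min\{\delta,\varepsilon,1/(3k)\}$, and take $x\in k\mathbf B$ and $z\in Z_{J'}(x,\delta')$. By (2.13), $J'(z)=S(z)$, and some $(a,w)\in T$ satisfies

$$\Psi(x)-\delta'<J(a)-L\|z-w\|+\kappa\|x-z\|\le J(a)+\kappa\|x-w\|-\|z-w\|.$$

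It follows that $\|z-w\|<\delta'$ and that $a$ belongs to the finite set given by (iii). Since $\|z-a\|\le2/(3k)$, the pair $(Z,J')$ is $k$-regular. □

**Proof of Theorem 2.2.** Suppose $(Z,0)$ is $k$-regular with constants $\delta$ and $r$. Choose $0<s\le\delta/3$ with $r+s<1/k$. If the Hausdorff distance from $Z'$ to $Z$ is less than $s$, then

$$Z'_0(x,\delta/3)\subseteq Z_0(x,\delta)+s\mathbf B\quad\text{for each }x\in X.$$

This gives openness.

Now let $Z\in\mathcal B(X)$ be arbitrary. Apply Lemma 2.2 with $A=Z$, $J=0$, $D=k\mathbf B$ and any $\rho<1/(3k)$. Let $Z'$ be the closure of the set of second coordinates of pairs in $T$. By (i), its Hausdorff distance from $Z$ is at most $3\rho$. The value function of $(Z',0)$ is $\Psi$. By (iii), for each $x\in k\mathbf B$ the set $Z'_0(x,\delta)$ is covered by finitely many closed balls of radius $3\rho$. Hence $(Z',0)$ is $k$-regular, and density follows. □

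**Remark 2.2.** Theorem 2.1 does not hold in all Banach spaces. Take $X=c_0$, $Z=\mathbf B$ and $\kappa=1$. Let $J$ be within $1/10$ of the function $z\mapsto-\|z^-\|$, where $z^-$ is the negative part of $z$. Then

$$\alpha_n:=\sup_{z\in Z}\{J(z)-z(n)\}\le0.1,\qquad\beta_n:=\sup_{z\in Z}\{J(z)+z(n)\}\in[0.9,1.1].$$

Put $\beta=\limsup_n\beta_n$ and $x(n)=(\beta_n-\beta)^++1/(10n)$. Then $x\in c_0$ and $\Phi_J(x)\ge\limsup_n(\beta_n-x(n))=\beta$. For each $z\in Z$, however, the norm of $x-z$ is attained at some coordinate $n$, so

$$J(z)+\|x-z\|\le\max\{\alpha_n+x(n),\ \beta_n-x(n)\}<\beta.$$

Thus $F_J(x)=\emptyset$.

Our proofs use separability and the additivity of $\|\cdot\|^p$ over disjoint sets of coordinates. We do not know whether Theorems 2.1 and 2.2 hold in every separable uniformly convex space.

## 3. Nonexistence and porosity

We use the notion of porosity from [5,15].

**Definition 3.1.** A set $G$ in a metric space is *porous* if there are $\alpha\in(0,1]$ and $r_0>0$ such that every closed ball of radius $r\in(0,r_0]$ contains a closed ball of radius $\alpha r$ that misses $G$. A countable union of porous sets is *$\sigma$-porous*.

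The next two theorems show that, in Theorem 2.1, uniform continuity cannot be replaced by continuity, and category cannot be replaced by porosity.

**Theorem 3.1.** *Let $X=\ell_p$, $1<p<\infty$, and let $Z\in\mathcal B(X)$ be the closure of its interior. Then the set of $J\in C_b(Z)$ for which $X\setminus\mathcal V(Z,J)$ is dense in $X$ contains a dense $G_\delta$-subset of $C_b(Z)$.*

**Theorem 3.2.** *Let $X$ and $Z$ be as in Theorem 3.1, and let $U\subseteq X$ and $\mathcal O\subseteq UC_b(Z)$ be nonempty open sets. Then*

$$\{J\in\mathcal O:\ F_J(x)=\emptyset\text{ for some }x\in U\}$$

*is not $\sigma$-porous in $UC_b(Z)$.*

Both proofs use the following configuration. Let $z_0\ne0$ be finitely supported, say $\Pi_Nz_0=z_0$. Let $0<s\le\|z_0\|$ and $t_0>0$. Put $Y=Q_NX$, and let $\{w_n\}_{n\ge1}$ be a maximal $s/2$-separated subset of the sphere $\{w\in Y:\|w\|=s\}$. Define

$$z_n=z_0+w_n,\qquad G(u)=(\|z_0\|^p+u^p)^{1/p},\qquad\gamma=\tfrac12G'(s/2),\qquad C=(\|z_0\|/2)^{1-p}.$$

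Finally, choose $t$ and $\mu$ with

$$0<t\le\min\{t_0,s\},\qquad8Ct^{p-1}\le\gamma,\qquad\mu=\gamma t/40.\tag{3.1}$$

Since $0<\gamma\le1/2$, we have $\mu\le s/80$. In particular, the balls $\mathbf B(z_n,\mu)$ are at mutual distance at least $s/4$.

We say that nonempty sets $K_n\subseteq Z\cap\mathbf B(z_n,\mu)$ *trap $J$ at height $h$* if

$$\Bigl|\sup_{K_n}J-h\Bigr|\le\mu\ \text{ for all }n,\qquad F_J(y)\subseteq\bigcup_nK_n\ \text{ for all }y\in t\mathbf B.\tag{3.2}$$

The next lemma is a local, stable version of the obstruction in [12]. Its first step, raising countably many functions slightly to make their supremum locally finite, is a device from Fonf's work on polyhedral spaces [11]. (Similarly, the choice of a small block in Lemma 2.2 is a skipped-block argument in the manner of [3].)

**Lemma 3.1.** *Let $Z\in\mathcal B(X)$ and $J\in C_b(Z)$. If the sets $K_n$ trap $J$ at some height $h$, and $\operatorname{diam}K_n\to0$, then $F_J(y)=\emptyset$ for some $y\in t\mathbf B$.*

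**Proof.** Suppose that a solution exists at every $y\in t\mathbf B$. Choose $b_n\in K_n$ and put

$$r_n=\operatorname{diam}K_n+\mu/n,\qquad\varphi_n(y)=\sup_{K_n}J+r_n+\kappa\|y-b_n\|,\qquad\varphi=\sup_n\varphi_n.$$

We have $\varphi_n(y)\le\Phi_J(y)+2r_n$ for all $n$. On the other hand, $\varphi_n(y)>\Phi_J(y)$ whenever $K_n$ meets $F_J(y)$. Hence

$$\limsup_n\varphi_n(y)<\varphi(y)\quad\text{for each }y\in t\mathbf B.$$

All the $\varphi_n$ are $1$-Lipschitz, so near each such $y$ the function $\varphi$ is the maximum of finitely many of them.

For $y\in Y$ we have $\|y-b_n\|\ge\|z_0\|-\mu\ge\|z_0\|/2$. Therefore, for $\lambda>0$,

$$\lim_k\|y+\lambda e_k-b_n\|=(\|y-b_n\|^p+\lambda^p)^{1/p}$$

differs from $\|y-b_n\|$ by at most $C\lambda^p$. It follows that, for each $y\in Y\cap t\mathbf B$ and all sufficiently small $\lambda>0$,

$$\limsup_k\varphi(y+\lambda e_k)\le\varphi(y)+C\lambda^p.\tag{3.3}$$

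Next let $y\in Y$ with $\|y\|=t$. Choose $n$ with $\|w_n+\kappa sy/t\|\le s/2$. Then $y$ is within $t/2$ of $-\kappa(t/s)w_n$, whose distance from $w_n$ is $s+\kappa t$. Thus

$$\kappa(\|y-w_n\|-s)\ge t/2.$$

The function $G$ is increasing, and $G'\ge2\gamma$ on $[s/2,\infty)$. Hence

$$\kappa\|y-z_n\|=\kappa\,G(\|y-w_n\|)\ge\kappa\,G(s)+\gamma t.$$

For every $i$ we have $\|z_i\|=G(s)$, and $\varphi_i$ differs from $h+\kappa\|\cdot-z_i\|$ by at most $5\mu$. So $\varphi(y)\ge\varphi(0)+\gamma t-10\mu$. By (3.1), the function $\psi=\varphi-2C\|\cdot\|^p$ satisfies

$$\psi(y)\ge\psi(0)+\gamma t/2\quad\text{for }y\in Y,\ \|y\|=t.\tag{3.4}$$

By Stegall's theorem [18], a bounded continuous function on a nonempty bounded closed convex subset of a reflexive space attains its minimum after the addition of a suitable linear functional of arbitrarily small norm. Take $f\in Y^*$ with $\|f\|\le\gamma/4$ such that $\psi+f$ attains its minimum over $Y\cap t\mathbf B$, say at $y_0$. By (3.4), $\|y_0\|<t$.

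Now $f(e_k)\to0$ and $\|y_0+\lambda e_k\|^p\to\|y_0\|^p+\lambda^p$. For small $\lambda>0$, inequality (3.3) therefore gives

$$\limsup_k(\psi+f)(y_0+\lambda e_k)\le(\psi+f)(y_0)-C\lambda^p.$$

This contradicts the minimality at $y_0$. □

**Lemma 3.2.** *Let $Z\in\mathcal B(X)$ be the closure of its interior, let $J\in C_b(Z)$, and let $\varepsilon,t_0>0$. There are a configuration as above with $s\le\varepsilon$, and a number $h$, with the following property. For any radii $\omega_n\in(0,\mu]$, there is $J_1\in C_b(Z)$ such that:*

(i) *$\|J_1-J\|_\infty\le11\varepsilon$;*

(ii) *the sets $\mathbf B(z_n,\omega_n)$ trap, at height $h$, every $J'\in C_b(Z)$ with $\|J'-J_1\|_\infty\le\mu$;*

(iii) *if $J\in UC_b(Z)$ and all the $\omega_n$ are equal, then $J_1\in UC_b(Z)$.*

**Proof.** Choose a finitely supported $z_0\ne0$ in the interior of $Z$ with

$$J(z_0)+\kappa\|z_0\|>\Phi_J(0)-\varepsilon.$$

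Choose $0<s\le\min\{\varepsilon,\|z_0\|\}$ such that $\mathbf B(z_0,3s)\subseteq Z$ and $|J-J(z_0)|\le\varepsilon$ on this ball. Form the configuration from $z_0$, $s$ and $t_0$.

Let $\chi:X\to[0,1]$ be Lipschitz, equal to $1$ on $\mathbf B(z_0,2s)$ and to $0$ outside $\mathbf B(z_0,3s)$. Put $h=J(z_0)+10\varepsilon$ and

$$J_1(z)=J(z)+\chi(z)\bigl(J(z_0)-J(z)\bigr)+10\varepsilon\sum_{n\ge1}\left(1-\frac{\|z-z_n\|}{\omega_n}\right)^+.$$

The summands have uniformly separated supports. So $J_1$ is continuous, and (i) and (iii) hold. The supremum of $J_1$ on each $\mathbf B(z_n,\omega_n)$ is $h$, which gives the first condition in (3.2).

For the second, let $\|J'-J_1\|_\infty\le\mu$ and $\|y\|\le t$, and recall that $\mu,t,s\le\varepsilon$. If $z\in Z$ lies in none of the balls $\mathbf B(z_n,\omega_n)$, then

$$J'(z)+\kappa\|y-z\|\le\Phi_J(0)+3\varepsilon.$$

However,

$$J'(z_1)+\kappa\|y-z_1\|\ge h-\mu+\kappa\|z_0\|-t-s>\Phi_J(0)+6\varepsilon.$$

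Hence $z\notin F_{J'}(y)$. □

**Proof of Theorem 3.1.** For a nonempty open set $U\subseteq X$, let $\mathcal N_U$ be the set of $J\in C_b(Z)$ such that $F_J(x)=\emptyset$ for some $x\in U$. Since $X$ has a countable base, it suffices to show that each $\mathcal N_U$ has dense interior.

After a translation, $t_0\mathbf B\subseteq U$ for some $t_0>0$. Given $J$ and $\varepsilon$, apply Lemma 3.2 with $\omega_n=\mu/n$. By Lemma 3.1, the ball of radius $\mu$ about $J_1$ lies in $\mathcal N_U$. Since $\|J_1-J\|_\infty\le11\varepsilon$, the assertion follows. □

**Proof of Theorem 3.2.** Again assume $t_0\mathbf B\subseteq U$. Let $\mathcal G_1,\mathcal G_2,\dots$ be porous subsets of $UC_b(Z)$. We construct $g\in\mathcal O\setminus\bigcup_k\mathcal G_k$ that has no solution at some point of $U$.

Choose $J$ and $\varepsilon$ with $\mathbf B(J,12\varepsilon)\subseteq\mathcal O$. Apply Lemma 3.2 with $\omega_n=\mu/16$ for all $n$, and put

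$$g_0=J_1,\qquad\varepsilon_0=\mu,\qquad K_n^0=\mathbf B(z_n,\mu/16).$$

We construct balls $\mathcal D_k=\mathbf B(g_k,\varepsilon_k)$ in $UC_b(Z)$ and sets $K_n^k$, both decreasing in $k$, such that:

(a) $\operatorname{diam}K_n^k\le\varepsilon_k/8$ for all $n$;

(b) the sets $K_n^k$, $n\ge1$, trap every member of $\mathcal D_k$ at height $h$;

(c) for $k\ge1$, we have $\mathcal D_k\cap\mathcal G_k=\emptyset$ and $\varepsilon_k\le\varepsilon_{k-1}/8$.

These conditions hold for $k=0$, and $\mathcal D_0\subseteq\mathcal O$. Suppose stage $k$ is complete. Let $\alpha$ and $r_0$ be porosity constants of $\mathcal G_{k+1}$, and put

$$r=\min\{\varepsilon_k/8,r_0\},\qquad\varepsilon_{k+1}=\alpha r,\qquad\omega=\varepsilon_{k+1}/16.$$

Choose $a_n\in K_n^k$ with $g_k(a_n)>\sup_{K_n^k}g_k-\varepsilon_k/8$. Define

$$\tilde g(z)=g_k(z)+\frac{\varepsilon_k}2\left(1-\frac{\inf_n\|z-a_n\|}{\omega}\right)^+,\qquad K_n^{k+1}=K_n^k\cap\mathbf B(a_n,\omega).$$

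Then $\tilde g\in UC_b(Z)$ and $\mathbf B(\tilde g,r)\subseteq\mathcal D_k$. By porosity, $\mathbf B(\tilde g,r)$ contains a ball $\mathcal D_{k+1}$ of radius $\varepsilon_{k+1}$ that misses $\mathcal G_{k+1}$. Conditions (a) and (c) follow.

To check (b), let $g\in\mathcal D_{k+1}$ and $z\in K_n^k\setminus K_n^{k+1}$. The sets $K_i^k$ are at mutual distance at least $s/4>\omega$, so $\tilde g(z)=g_k(z)$. Consequently,

$$g(a_n)-g(z)>\frac{\varepsilon_k}2-\frac{\varepsilon_k}8-2r\ge\frac{\varepsilon_k}8\ge\|a_n-z\|.$$

Thus $z$ belongs to no $F_g(y)$, and $\sup_{K_n^{k+1}}g=\sup_{K_n^k}g$. Since $g\in\mathcal D_k$, condition (b) passes to stage $k+1$.

By completeness, there is $g\in\bigcap_k\mathcal D_k$. It belongs to $\mathcal O$ and to none of the sets $\mathcal G_k$. Consider the diagonal sets $K_n=K_n^n$. Their diameters tend to zero, and they satisfy the first condition in (3.2) by (b).

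They also satisfy the second. If $y\in t\mathbf B$ and $z\in F_g(y)$, then $z\in K_n^0$ for some $n$, and also $z\in\bigcup_iK_i^n$. The sets $K_i^0$ are disjoint, so $z\in K_n^n$.

Lemma 3.1 now provides $y\in t\mathbf B\subseteq U$ with $F_g(y)=\emptyset$. □

**Remark 3.1.** In Theorem 2.1 it is not enough to assume that $Z$ is the closure of its interior. For any configuration as above, the bounded closed set $Z=\bigcup_n\mathbf B(z_n,\mu/n)$ has this property. Its constituent balls trap, at height $0$, every $J$ with $\|J\|_\infty\le\mu$. By Lemma 3.1, $\mathcal V(Z,J)\ne X$ for all these $J$.

## References

[1] E. Asplund, Farthest points in reflexive locally uniformly rotund Banach spaces, Israel J. Math. 4 (1966) 213–216.

[2] J. Baranger, Norm perturbation of supremum problems, in: Lecture Notes in Comput. Sci., vol. 3, Springer, Berlin, 1973, pp. 333–340.

[3] J. Bourgain, H.P. Rosenthal, Geometrical implications of certain finite dimensional decompositions, Bull. Soc. Math. Belg. Sér. B 32 (1980) 57–82.

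[4] H.H. Corson, Collections of convex sets which cover a Banach space, Fund. Math. 49 (1961) 143–145.

[5] F.S. De Blasi, J. Myjak, P.L. Papini, Porous sets in best approximation theory, J. London Math. Soc. (2) 44 (1991) 135–142.

[6] F.S. De Blasi, N.V. Zhivkov, Properties of typical bounded closed convex sets in Hilbert space, Abstr. Appl. Anal. 2005 (2005) 423–436.

[7] R. Deville, G. Godefroy, V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, J. Funct. Anal. 111 (1993) 197–212.

[8] R. Deville, A. Procházka, A parametric variational principle and residuality, J. Funct. Anal. 256 (2009) 3568–3587.

[9] R. Deville, J.P. Revalski, Porosity of ill-posed problems, Proc. Amer. Math. Soc. 128 (2000) 1117–1124.

[10] M. Edelstein, Farthest points of sets in uniformly convex Banach spaces, Israel J. Math. 4 (1966) 171–176.

[11] V.P. Fonf, Polyhedral Banach spaces, Math. Notes 30 (1981) 809–813.

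[12] V.P. Fonf, J. Lindenstrauss, Some results on infinite-dimensional convexity, Israel J. Math. 108 (1998) 13–32.

[13] P.G. Georgiev, Parametric Borwein–Preiss variational principle and applications, Proc. Amer. Math. Soc. 133 (2005) 3211–3225.

[14] K.S. Lau, Farthest points in weakly compact sets, Israel J. Math. 22 (1975) 168–174.

[15] L.H. Peng, C. Li, Existence and porosity for a class of perturbed optimization problems in Banach spaces, J. Math. Anal. Appl. 325 (2007) 987–1002.

[16] L.H. Peng, C. Li, J.C. Yao, Generic well-posedness for perturbed optimization problems in Banach spaces, Taiwanese J. Math. 14 (2010) 1351–1369.

[17] S. Reich, A.J. Zaslavski, Best approximations and porous sets, Comment. Math. Univ. Carolin. 44 (2003) 681–689.

[18] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[19] H. Topalova, N. Zlateva, Simultaneous perturbed minimization of a convergent sequence of functions, arXiv:2310.19749.

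[20] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127–1138.
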